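\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathbb{V}\mathrm{ar}}
\newcommand{\Supp}{\operatorname{Supp}}
\newcommand{\ob}{o_{\mathrm b}}

\title{A short proof of the central limit theorem\\ for the double kernel estimator of sensitivities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The double kernel estimator approximates the derivative of an expectation with respect to a parameter by inserting a kernel estimate of the score into a kernel regression. Elie obtained its asymptotic bias, variance and distribution from uniform deviation bounds and a decomposition into nine terms. We give a short proof of these results that uses only moments of kernel averages at a fixed point. One deterministic inequality handles both the random denominator and its truncation, and one application of H\"older's inequality controls the whole nonlinear remainder. The proof works under a weaker condition on the bandwidth, free of logarithmic factors.
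\end{abstract}

\section{Introduction}

This note revisits a theorem of Elie \cite{E}, whose notation we keep. Given random variables $Z(\lambda)$ in $\R^n$, indexed by $\lambda\in\R^d$, and a payoff $\phi:\R^n\to\R$, the quantity to estimate is the sensitivity, or \emph{Greek},
\[
\beta^0:=\nabla_\lambda\E[\phi(Z(\lambda))]_{\mid\lambda=\lambda^0}.
\]

Finite differences and pathwise differentiation both suffer when $\phi$ is irregular. The likelihood ratio method of Broadie and Glasserman \cite{BG} does not, but it requires the score of $Z(\lambda)$, which is rarely known. Elie, Fermanian and Touzi \cite{EFT} proposed to randomize $\lambda$ and to estimate the score from the simulations. This leads to an estimator $\tilde\beta_N$ with two kernels, and to two simpler ones with a single kernel, which they analyzed.

The central limit theorem for $\tilde\beta_N$ is the main result of \cite{E}, and we know of no other proof of it. That proof first bounds the density estimators uniformly, by Bernstein's inequality and a covering argument, and deduces that their truncation is exponentially unlikely. It then splits $\tilde\beta_N$ into nine terms, several of which are split again, and estimates the mean and variance of each.

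Three observations remove most of this work.
\begin{enumerate}
\item The truncated reciprocal of the density estimator satisfies a quadratic Taylor bound \emph{for every value} of that estimator. No probability of truncation has to be estimated.
\item Each observation is independent of the leave-one-out estimator evaluated at it. H\"older's inequality, weighted by the outer kernel, then turns a moment bound at a fixed point into an $L^2$ bound of the same order on the whole remainder. No supremum of a random function appears.
\item If the score estimator is expanded only around the \emph{smoothed} density, its deterministic part stays in one piece. There are no cross terms between smoothing error and noise.
\end{enumerate}

The tools are classical. Linearizing a kernel score and projecting the resulting $U$-statistic \cite{H} is the method of H\"ardle and Stoker \cite{HS}; see also Powell, Stock and Stoker \cite{PSS}. The projection is used in \cite{E} as well, and our leading term is essentially the one found there. Delyon and Portier \cite{DP} expand the reciprocal of a leave-one-out estimator around the smoothed density, and isolate a degenerate $U$-statistic by a device they credit to Vial. They control the denominators by uniform convergence. Conditioning arguments for leave-one-out averages appear for instance in \cite{KKPWR}, and the bias due to the quadratic term is studied for average derivatives in \cite{CCJ}. Our contribution is to combine these ideas so that the theorem of \cite{E} follows without any uniform estimate. The only limit theorem we quote is that of Lindeberg and Feller.

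Section \ref{sec:constr} recalls the estimator, Section \ref{sec:results} states the results and compares them with \cite{E}, and Section \ref{sec:proofs} contains the proofs.

\section{Construction of the estimator}\label{sec:constr}

\subsection{Randomization and the score}

Let $f(\lambda,\cdot)$ be the density of $Z(\lambda)$, and let $\ell$ be a probability density on $\R^d$ with $\ell(0)>0$. One simulates independent pairs $X_i=(\Lambda_i,Z_i)$, $1\le i\le N$, with density
\[
\varphi(\lambda,z):=\ell(\lambda^0-\lambda)\,f(\lambda,z).
\]
A subscript $\lambda$ denotes the gradient in $\lambda$. The score is then
\[
s:=\frac{f_\lambda}{f}=\frac{\varphi_\lambda}{\varphi}+L,
\qquad\text{where}\quad L(\lambda):=\frac{\nabla\ell}{\ell}(\lambda^0-\lambda).
\]

\subsection{The double kernel estimator}

Let $K:\R^d\to\R$ and $H:\R^n\to\R$ have integral one, and let $h>0$ be a bandwidth. Define
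\[
k(\lambda,z):=\frac1{h^{d+n}}K\Big(\frac\lambda h\Big)H\Big(\frac zh\Big),
\qquad
w(\lambda,z):=\frac{\phi(z)}{\ell(0)h^d}\,K\Big(\frac{\lambda^0-\lambda}h\Big).
\]
At a point $x=(\lambda,z)$, the leave-one-out estimators of $\varphi$ and $\varphi_\lambda$ are
\[
\hat\varphi^{-i}(x):=\frac1{N-1}\sum_{j\ne i}k(x-X_j),
\qquad
\hat\varphi^{-i}_\lambda(x):=\frac1{N-1}\sum_{j\ne i}k_\lambda(x-X_j).
\]
With $\delta>0$ as in Assumption S below, put $\tau(t):=t$ if $|t|\ge\delta/3$ and $\tau(t):=\delta/3$ otherwise. The estimator of \cite{E} is
\begin{equation}\label{eq:def}
\tilde\beta_N:=\frac1N\sum_{i=1}^N w(X_i)\,\hat s^{-i}(X_i),
\qquad\text{where}\quad
\hat s^{-i}:=\frac{\hat\varphi^{-i}_\lambda}{\tau(\hat\varphi^{-i})}+L.
\end{equation}

\section{Asymptotic properties}\label{sec:results}

\subsection{Notation}

A kernel has order $p$ if $p$ is the lowest positive degree in which it has a nonzero moment. For $K$ of order $p$ and $H$ of order $q$, we set
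\[
\xi^p_K[\psi]:=\frac{(-1)^p}{p!}\int (l\cdot\nabla_\lambda)^p\psi\;K(l)\,dl,
\qquad
\xi^q_H[\psi]:=\frac{(-1)^q}{q!}\int (v\cdot\nabla_z)^q\psi\;H(v)\,dv.
\]
We write $a^\otimes:=aa'$ for a column vector $a$, and $\|\cdot\|_r$ for the norm of $L^r(\Omega)$.

\subsection{Moments and limit distribution}

\noindent{\bf Assumption KH.} {\it The kernels $K$ and $H$ are Lipschitz, compactly supported, and of orders $p$ and $q$.}

\medskip
\noindent{\bf Assumption S.} {\it The payoff $\phi$ is continuous with compact support, and $\varphi>\delta$ on a neighborhood of $\{\lambda^0\}\times\Supp\phi$.}

\medskip
\noindent{\bf Assumption R.} {\it On an open neighborhood $\mathcal V\times S$ of $\{\lambda^0\}\times\Supp\phi$:
\begin{itemize}
\item[\rm(a)] $f$ and $\ell(\lambda^0-\cdot)$ have bounded derivatives in $\lambda$ of orders $0,\dots,p+1$;
\item[\rm(b)] $\varphi$ and $\varphi_\lambda$ have bounded derivatives in $z$ of orders $0,\dots,q$, and those of order $q$ are continuous in $\lambda$ at $\lambda^0$, uniformly in $z\in S$.
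\end{itemize}}

These are the hypotheses used in \cite{E}, with some conditions dropped and two tacit ones written out; see Remark \ref{rk:R}.

\begin{Proposition}\label{prop}
Suppose that Assumptions {\rm KH}, {\rm S} and {\rm R} hold, and that
\begin{equation}\label{eq:Nh}
h\to0\quad\text{and}\quad Nh^{d+2n}\to\infty\qquad\text{as }N\to\infty.
\end{equation}
Then $Nh^{d+2}\,\Var[\tilde\beta_N]\to\tilde\Sigma$ and
\begin{equation}\label{eq:bias}
\E[\tilde\beta_N]-\beta^0=C_1h^p+C_2h^q+o(h^{p\wedge q})+o\Big(\frac1{Nh^{d+n+1}}\Big),
\end{equation}
where
\begin{align*}
C_1&:=\frac1{\ell(0)}\int\Big[\xi^p_K\big[\ell(\lambda^0-\cdot)f_\lambda+\varphi_\lambda\big]-\frac{\varphi_\lambda}\varphi\,\xi^p_K[\varphi]\Big](\lambda^0,z)\,\phi(z)\,dz,\\
C_2&:=\frac1{\ell(0)}\int\Big[\xi^q_H[\varphi_\lambda]-\frac{\varphi_\lambda}\varphi\,\xi^q_H[\varphi]\Big](\lambda^0,z)\,\phi(z)\,dz,\\
\tilde\Sigma&:=\frac{\E[\phi^2(Z(\lambda^0))]}{\ell(0)}\int\Big\{\int K(u-l)\nabla K(l)\,dl\Big\}^\otimes du.
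\end{align*}
\end{Proposition}

\begin{Theorem}\label{thm}
Under the hypotheses of Proposition \ref{prop}:
\begin{itemize}
\item[\rm(i)] $\sqrt{Nh^{d+2}}\,\big(\tilde\beta_N-\E[\tilde\beta_N]\big)$ converges in law to $\mathcal N(0,\tilde\Sigma)$;
\item[\rm(ii)] if also $Nh^{d+2+2(p\wedge q)}\to0$, then $\sqrt{Nh^{d+2}}\,\big(\tilde\beta_N-\beta^0\big)$ converges in law to $\mathcal N(0,\tilde\Sigma)$.
\end{itemize}
\end{Theorem}

\subsection{Remarks on the statements}

The following remarks compare the above with Proposition 3.1 and Theorem 3.1 of \cite{E}. They are not used in the proofs.

\begin{Remark}
The bandwidth condition of \cite{E} is $h\to0$ and $(\ln N)^4/(Nh^{d+n+n\vee2})\to0$, which implies \eqref{eq:Nh}. It is also assumed there that $K$ and $H$ are product kernels and that $\nabla K$ has bounded variation. We need neither.
\end{Remark}

\begin{Remark}
The bias expansion of \cite{E} displays a third term $C_3/(Nh^{d+n+1})$, with
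\[
C_3=\frac1{\ell(0)}\int\frac{\phi(z)}{\varphi(\lambda^0,z)}K(l_2-l_1)K(l_1)\nabla K(l_1)H^2(v)\,dl_1\,dl_2\,dv\,dz .
\]
Integrating first in $l_2$ leaves the factor $\int K\nabla K=\frac12\int\nabla(K^2)=0$. So $C_3=0$, and \eqref{eq:bias} is the expansion of \cite{E} with its remainders made explicit.
\end{Remark}

\begin{Remark}\label{rk:R}
As printed in \cite{E}, Assumption R does not say that the derivatives are bounded, and it imposes regularity in $z$ on $\varphi_\lambda$ but not on $\varphi$. Both properties are used there, in equation (4.19) and Remark 4.2, and the constant $C_2$ itself involves the $q$-th derivatives of $\varphi$ in $z$.

Without regularity of $\varphi$ in $z$, part (ii) would be false. Take $d=n=1$, $\lambda^0=0$, even nonnegative kernels (so $p=q=2$), a smooth $\ell$ that is constant near $0$, and $\phi(0)\ne0$. Let $f_\lambda$ be smooth, with $f(\lambda,z)=1+\mathbf 1_{z>0}+\lambda$ near $\{0\}\times\Supp\phi$. As the kernels are nonnegative, the smoothed density stays above $\delta$, and the upper bounds of Section \ref{sec:decomp} still show that $\sqrt{Nh^3}(\tilde\beta_N-\mu_N)$ is bounded in $L^2$, with $\mu_N$ as in \eqref{eq:mub}. But with $F(t):=\int_{-\infty}^tH$,
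\[
\mu_N-\beta^0=\int\phi(z)K(u)\,\frac{\mathbf 1_{z>0}-F(z/h)}{1+F(z/h)-hu}\,du\,dz
\;\sim\; h\,\phi(0)\int\frac{\mathbf 1_{t>0}-F(t)}{1+F(t)}\,dt .
\]
Pairing $t$ with $-t$ shows that the last integral is negative. Hence (ii) fails for $h=N^{-1/6}$, which meets all the bandwidth conditions of \cite{E}.
\end{Remark}

\section{Proofs}\label{sec:proofs}

We assume the hypotheses of Proposition \ref{prop}, take $N$ large, and put
\[
m:=Nh^{d+n},\qquad \gamma:=\sqrt{Nh^{d+2}}.
\]
By \eqref{eq:Nh},
\begin{equation}\label{eq:rates}
Nh^d\ge m\to\infty
\qquad\text{and}\qquad
\frac\gamma{mh}=\frac1{\sqrt{Nh^{d+2n}}}\to0.
\end{equation}

\subsection{Preliminaries}

The weight $w$ vanishes outside
\[
D:=\{(\lambda^0-hu,z):\ u\in\Supp K,\ z\in\Supp\phi\},
\]
and products with $w$ are taken to be zero outside $D$. We only evaluate $\varphi$ within distance $O(h)$ of $D$, where Assumptions S and R apply. Constants $C$ depend neither on $N$ nor on the point of $D$ considered.

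Write $\bar\varphi:=k*\varphi$ and $\bar\varphi_\lambda:=k_\lambda*\varphi=k*\varphi_\lambda$, the last equality being an integration by parts. On $D$, these are the means of $\hat\varphi^{-i}$ and $\hat\varphi^{-i}_\lambda$. Since $\varphi>\delta$, and $\varphi$ and its first derivatives are bounded,
\begin{equation}\label{eq:bounds}
|\bar\varphi-\varphi|\le Ch,\qquad \bar\varphi\ge\frac{2\delta}3,\qquad \bar\varphi+|\bar\varphi_\lambda|+|L|\le C\qquad\text{on }D.
\end{equation}

The next lemma is an elementary case of Rosenthal's inequality \cite{R}.

\begin{Lemma}\label{lem:mom}
Let $Y_1,\dots,Y_M$ be i.i.d.\ real variables with $|Y_1|\le c/\varepsilon$ and $\E|Y_1|\le c$, where $M\varepsilon\ge1$. For every even integer $r\ge 2$,
\[
\Big\|\frac1M\sum_{j}Y_j-\E[Y_1]\Big\|_r\le\frac{C(c,r)}{\sqrt{M\varepsilon}}.
\]
\end{Lemma}

\begin{proof}
The centered variables $\eta_j:=\varepsilon(Y_j-\E[Y_j])$ satisfy $\E|\eta_j|^t\le(2c)^t\varepsilon$ for all $t\ge1$. In the expansion of $\E(\sum_j\eta_j)^r$, a term vanishes unless each of its indices is repeated, in which case it has $a\le r/2$ distinct indices. For each $a$ there are at most $CM^a$ such terms, each bounded by $C\varepsilon^a$. The total is at most $C(M\varepsilon)^{r/2}$, and we divide by $(M\varepsilon)^r$.
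\end{proof}

We now linearize the score estimator at a fixed point. For $x\in D$ and $y\in\R^{d+n}$, set
\[
\bar s:=\frac{\bar\varphi_\lambda}{\bar\varphi}+L,
\qquad
\kappa(x,y):=\frac{k_\lambda(x-y)}{\bar\varphi(x)}-\frac{\bar\varphi_\lambda(x)\,k(x-y)}{\bar\varphi(x)^2}.
\]
Note that $\E[\kappa(x,X_1)]=0$. Define the remainder $\rho_i(x)$ by
\begin{equation}\label{eq:lin}
\hat s^{-i}(x)=\bar s(x)+\frac1{N-1}\sum_{j\ne i}\kappa(x,X_j)+\rho_i(x).
\end{equation}

\begin{Lemma}\label{lem:rho}
For every $x\in D$,
\[
\|\rho_i(x)\|_4\le\frac C{mh}
\qquad\text{and}\qquad
\big|\E[\rho_i(x)]\big|\le C\,\frac{h+m^{-1/2}}{mh}.
\]
\end{Lemma}

\begin{proof}
We omit the argument $x$ and write $A:=\hat\varphi^{-i}-\bar\varphi$ and $B:=\hat\varphi_\lambda^{-i}-\bar\varphi_\lambda$. Apply Lemma \ref{lem:mom}, with $\varepsilon=h^{d+n}$, to $k(x-X_j)$ and to the coordinates of $hk_\lambda(x-X_j)$. For each fixed even $r$, this gives
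\begin{equation}\label{eq:AB}
\|A\|_r+h\|B\|_r\le Cm^{-1/2}.
\end{equation}

Whatever the value of $A$, we have
\begin{equation}\label{eq:key}
\frac1{\tau(\bar\varphi+A)}=\frac1{\bar\varphi}-\frac A{\bar\varphi^2}+\Delta
\qquad\text{with}\quad|\Delta|\le CA^2.
\end{equation}
Indeed, if $|A|<\delta/3$, then $\bar\varphi+A>\delta/3$, there is no truncation, and $\Delta=A^2/(\bar\varphi^2(\bar\varphi+A))$. If $|A|\ge\delta/3$, then $|\tau|\ge\delta/3$ gives $|\Delta|\le C(1+|A|)\le CA^2$.

Multiply \eqref{eq:key} by $\hat\varphi^{-i}_\lambda=\bar\varphi_\lambda+B$. The linear part $B/\bar\varphi-\bar\varphi_\lambda A/\bar\varphi^2$ is the average of the $\kappa(x,X_j)$ in \eqref{eq:lin}, so
\[
\rho_i=-\frac{AB}{\bar\varphi^2}+(\bar\varphi_\lambda+B)\Delta .
\]
By H\"older's inequality and \eqref{eq:AB},
\[
\|AB\|_4\le\|A\|_8\|B\|_8\le\frac C{mh},
\qquad
\|(\bar\varphi_\lambda+B)\Delta\|_4\le C(1+\|B\|_{12})\|A\|_{12}^2\le C\,\frac{h+m^{-1/2}}{mh}.
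\]
This proves the first bound. For the second, it remains to check that $|\E[AB]|\le C/m$. Since $kk_\lambda=\frac12(k^2)_\lambda$, an integration by parts gives
\[
(N-1)\,\E[AB]=(kk_\lambda)*\varphi-\bar\varphi\bar\varphi_\lambda
=\tfrac12\,k^2*\varphi_\lambda-\bar\varphi\bar\varphi_\lambda=O(h^{-d-n}).\qedhere
\]
\end{proof}

\subsection{Reduction to a sum of independent variables}\label{sec:decomp}

Define
\begin{equation}\label{eq:mub}
\mu_N:=\E[w(X_1)\bar s(X_1)],\qquad
b(y):=\E[w(X_1)\kappa(X_1,y)],\qquad
G_N:=\frac\gamma N\sum_{j=1}^Nb(X_j).
\end{equation}
By Fubini's theorem, $\E[b(X_1)]=0$.

\begin{Lemma}\label{lem:red}
We have $\E[\tilde\beta_N]=\mu_N+o\big(1/(mh)\big)$ and $\big\|\gamma(\tilde\beta_N-\E[\tilde\beta_N])-G_N\big\|_2\to0$.
\end{Lemma}

\begin{proof}
Put $U_{ij}:=w(X_i)\kappa(X_i,X_j)-b(X_j)$. Inserting \eqref{eq:lin} in \eqref{eq:def} gives
\[
\tilde\beta_N=\mu_N+G_N/\gamma+T_1+T_2+T_3,
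\]
where
\[
T_1:=\frac1N\sum_iw(X_i)\bar s(X_i)-\mu_N,\quad
T_2:=\frac1{N(N-1)}\sum_{i\ne j}U_{ij},\quad
T_3:=\frac1N\sum_iw(X_i)\rho_i(X_i).
\]
We bound these terms using $|w|\le Ch^{-d}$ and $\E|w(X_1)|\le C$.

\smallskip
1. The term $T_1$ is a centered i.i.d.\ average and $\bar s$ is bounded on $D$. Hence
\[
\|T_1\|_2^2\le\frac C{Nh^d}=\frac{Ch^2}{\gamma^2}.
\]

2. Since $\E[U_{ij}\mid X_i]=\E[U_{ij}\mid X_j]=0$, the term $T_2$ is centered, and $U_{ij}$ is orthogonal to $U_{i'j'}$ unless $\{i,j\}=\{i',j'\}$. Moreover $\E|\kappa(x,X_2)|^2\le Ch^{-d-n-2}$ for $x\in D$. Therefore
\[
\|T_2\|_2^2\le\frac{2\,\E|U_{12}|^2}{N(N-1)}
\le\frac{2\,\E|w(X_1)\kappa(X_1,X_2)|^2}{N(N-1)}
\le\frac C{N^2h^{2d+n+2}}=\frac C{m\gamma^2}.
\]

3. H\"older's inequality with weights $|w(X_i)|/N$ gives $|T_3|^4\le W^3Q$, where
\[
W:=\frac1N\sum_i|w(X_i)|,\qquad Q:=\frac1N\sum_i|w(X_i)|\,|\rho_i(X_i)|^4.
\]
Lemma \ref{lem:mom} with $\varepsilon=h^d$ shows that $\|W\|_4\le C$. The random function $\rho_i$ is independent of $X_i$, so we may condition on $X_i$ and apply Lemma \ref{lem:rho}. This yields $\E[Q]\le C(mh)^{-4}$ and $\E[T_3]=o(1/(mh))$. By the Cauchy--Schwarz inequality,
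\[
\|T_3\|_2^2\le\E[W^{3/2}Q^{1/2}]\le\big(\E[W^3]\,\E[Q]\big)^{1/2}\le\frac C{(mh)^2}.
\]

Since $\E[\tilde\beta_N]=\mu_N+\E[T_3]$, the first claim follows. The norm in the second is at most $C\big(h+m^{-1/2}+\gamma/(mh)\big)$, which tends to zero by \eqref{eq:rates}.
\end{proof}

\begin{Lemma}\label{lem:b}
We have $|b|\le Ch^{-d-1}$ and $\Var[G_N]\to\tilde\Sigma$.
\end{Lemma}

\begin{proof}
In $b(y)=\int w(x)\kappa(x,y)\varphi(x)\,dx$, substitute $y=(\lambda^0-hu,z)$ and $x=y+h(l,v)$. By \eqref{eq:bounds},
\[
g_h(u,z):=h^{d+1}b(\lambda^0-hu,z)
=\frac1{\ell(0)}\int\phi(z+hv)\,K(u-l)\,\big[\nabla K(l)+O(h)\big]H(v)\,dl\,dv,
\]
where the integral runs over $\Supp K\times\Supp H$ and the $O(h)$ is uniform. So $g_h$ is uniformly bounded, and it vanishes unless $|u|\le C$ and $z$ is within $Ch$ of $\Supp\phi$. As $\phi$ is continuous, $g_h(u,z)\to\phi(z)\,(K*\nabla K)(u)/\ell(0)$. Since $\varphi(\lambda^0,z)=\ell(0)f(\lambda^0,z)$, dominated convergence gives
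\[
\Var[G_N]=h^{d+2}\,\E[b(X_1)^\otimes]=\int g_h(u,z)^\otimes\,\varphi(\lambda^0-hu,z)\,du\,dz\longrightarrow\tilde\Sigma.\qedhere
\]
\end{proof}

\subsection{Asymptotic bias and variance}

\begin{proof}[Proof of Proposition \ref{prop}]
Lemmas \ref{lem:red} and \ref{lem:b} give $\gamma^2\,\Var[\tilde\beta_N]\to\tilde\Sigma$. As $mh=Nh^{d+n+1}$, Lemma \ref{lem:red} also reduces \eqref{eq:bias} to the deterministic statement
\begin{equation}\label{eq:mu}
\mu_N=\beta^0+C_1h^p+C_2h^q+o(h^{p\wedge q}).
\end{equation}
Below, $\lambda=\lambda^0-hu$ with $u$ in a bounded set, and $z\in\Supp\phi$. We write $\ob(h^a)$ for a function of $(u,z)$ whose quotient by $h^a$ is uniformly bounded and tends to zero pointwise. Such remainders can be integrated over bounded sets, by dominated convergence.

\smallskip
1. We first expand the smoothing error. For $\psi\in\{\varphi,\ \varphi_\lambda,\ \ell(\lambda^0-\cdot)f_\lambda\}$,
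\begin{equation}\label{eq:K}
\int K(l)\,\psi(\lambda-hl,z)\,dl-\psi(\lambda,z)=h^p\,\xi_K^p[\psi](\lambda^0,z)+\ob(h^p).
\end{equation}
Indeed, by R(a) and Taylor's theorem, replacing $\psi(\cdot,z)$ by its Taylor polynomial of degree $p$ at $\lambda^0$ changes the left side by $\ob(h^p)$. For that polynomial the identity holds without remainder, because $K$ has order $p$.

Similarly, for $\psi\in\{\varphi,\varphi_\lambda\}$,
\begin{equation}\label{eq:H}
\int H(v)\,\psi(\lambda,z-hv)\,dv-\psi(\lambda,z)=h^q\,\xi_H^q[\psi](\lambda^0,z)+\ob(h^q).
\end{equation}
At $\lambda=\lambda^0$, this is the same argument in the variable $z$. By Taylor's inequality for $\psi(\lambda,\cdot)-\psi(\lambda^0,\cdot)$, moving from $\lambda^0$ to $\lambda$ changes the left side by at most $Ch^q\sup_S|\nabla_z^q\psi(\lambda,\cdot)-\nabla_z^q\psi(\lambda^0,\cdot)|$, which is $o(h^q)$ by R(b).

Now write \eqref{eq:H} at $\lambda-hl$, integrate against $K(l)$, and add \eqref{eq:K}. For $\psi\in\{\varphi,\varphi_\lambda\}$ we get
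\begin{equation}\label{eq:KH}
(k*\psi-\psi)(\lambda,z)=\big(h^p\,\xi_K^p[\psi]+h^q\,\xi_H^q[\psi]\big)(\lambda^0,z)+\ob(h^{p\wedge q}).
\end{equation}

2. By the definitions of $\mu_N$, $\bar s$ and $s$,
\begin{gather*}
\mu_N=\frac1{\ell(0)}\int\phi(z)K(u)\,(\varphi\bar s)(\lambda^0-hu,z)\,du\,dz,\\
\varphi\bar s=\ell(\lambda^0-\cdot)f_\lambda+\frac\varphi{\bar\varphi}\Big[(\bar\varphi_\lambda-\varphi_\lambda)-\frac{\varphi_\lambda}\varphi\,(\bar\varphi-\varphi)\Big].
\end{gather*}
Assumption R(a) allows differentiation under the integral sign, so $\beta^0=\int\phi(z)f_\lambda(\lambda^0,z)\,dz$. By \eqref{eq:K} at $\lambda=\lambda^0$, the first term of $\varphi\bar s$ therefore contributes
\[
\beta^0+\frac{h^p}{\ell(0)}\int\xi_K^p\big[\ell(\lambda^0-\cdot)f_\lambda\big](\lambda^0,z)\,\phi(z)\,dz+o(h^p)
\]
to $\mu_N$. In the second term, $\varphi/\bar\varphi$ and $\varphi_\lambda/\varphi$ converge boundedly to $1$ and $(\varphi_\lambda/\varphi)(\lambda^0,z)$. By \eqref{eq:KH}, that term equals
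\[
h^p\Big[\xi_K^p[\varphi_\lambda]-\frac{\varphi_\lambda}\varphi\xi_K^p[\varphi]\Big](\lambda^0,z)
+h^q\Big[\xi_H^q[\varphi_\lambda]-\frac{\varphi_\lambda}\varphi\xi_H^q[\varphi]\Big](\lambda^0,z)+\ob(h^{p\wedge q}).
\]
Integrating against $\phi(z)K(u)/\ell(0)$ and adding the two contributions gives \eqref{eq:mu}.
\end{proof}

\subsection{Central limit theorem}

We use the Lindeberg--Feller theorem \cite[Proposition 2.27]{V} in the following form. For each $N$, consider a sum of independent centered random vectors, all bounded by a constant that tends to zero with $1/N$. If the covariance matrices of these sums converge to $\Sigma$, then the sums converge in law to $\mathcal N(0,\Sigma)$.

\begin{proof}[Proof of Theorem \ref{thm}]
By Lemma \ref{lem:b}, the summands $\gamma b(X_j)/N$ of $G_N$ are bounded by $C(Nh^d)^{-1/2}\to0$, and $\Var[G_N]\to\tilde\Sigma$. So $G_N$ converges in law to $\mathcal N(0,\tilde\Sigma)$, and (i) follows from Lemma \ref{lem:red}. By \eqref{eq:bias} and \eqref{eq:rates},
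\[
\gamma\,\big|\E[\tilde\beta_N]-\beta^0\big|\le C\sqrt{Nh^{d+2+2(p\wedge q)}}+\frac C{\sqrt{Nh^{d+2n}}}.
\]
Under the additional condition of (ii) this tends to zero, and (ii) follows from (i).
\end{proof}

\end{document}
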